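# Data-Shaped Noise Injection for Smooth Risks with Rough Losses: Near-Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise injection can minimize $f=\hat f+\omega$, where $\hat f$ is smooth and satisfies the Polyak-Łojasiewicz (PL) inequality and $|\omega|\le e_0$, but only up to an error that grows with the dimension $d$. For an arbitrary $\omega$, no method with polynomially many queries avoids an error of about $\sqrt d\,e_0$.

We show that this barrier disappears when $\omega$ is sampling error. Let $f$ average $n$ i.i.d. losses that can be evaluated separately. They may be discontinuous, but stay within $\sigma$ of their mean $\hat f$. Put $e_0=\mathbb E\sup|\omega|$. Noise shaped like the per-sample gradient noise reaches excess risk $\tilde{\mathcal O}(\kappa^{3/2}e_0+\kappa^2\sigma d/n)$ in polynomial time, where $\kappa$ is the condition number. For constant $\kappa$, the first term is optimal up to logarithms, and the exponent of $d$ in the second is optimal among methods with polynomially many queries. Without the PL inequality, we find stationary points with the minimax number of samples, up to logarithms and an additive $d^2$. If the Hessian of $\hat f$ is Lipschitz, we escape saddle points with a sample size nearly linear in $d$ at any fixed accuracy.

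## 1. Introduction

A training loss can have many bad local minima even when the population risk has none. Mishchenko and Stich [13] model rough objectives as $f=\hat f+\omega$, with $\hat f$ a smooth PL function and $\omega$ a Lipschitz perturbation of size $e_0$. They prove that SGD with isotropic Gaussian noise reaches a neighborhood of the optimum whose size is polynomial in $d$. They ask how the noise should be chosen, and what explains the reported successes of noise injection.

Within that model, a dimension factor is unavoidable (Proposition 11). In learning, however, a basic source of roughness is the finite training set. Such an $\omega$ is an average of independent terms, and comparing the terms reveals the directions in which it is rough. In this work, we put the injected noise in those directions. We assume that each loss is within $\sigma$ of an $L$-smooth mean $\hat f$ and can be evaluated separately, and we obtain three polynomial-time guarantees.

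- **Local minima.** If $\hat f$ is PL, the excess risk is $\tilde{\mathcal O}(\kappa^{3/2}e_0+\kappa^2\sigma d/n)$ (Theorem 5). Here $e_0$ is the expected uniform deviation of the problem at hand, and no power of $d$ multiplies it.
- **Stationary points.** A point with $\|\nabla\hat f\|\le\varepsilon$ is found from $\tilde{\mathcal O}(dL^2\sigma^2/\varepsilon^4+d^2)$ samples (Theorem 8). The first term is needed even with unlimited computation.
- **Saddle points.** If $\nabla^2\hat f$ is Lipschitz, an $\varepsilon$-second-order stationary point is found from $\tilde{\mathcal O}(\min\{d/\varepsilon^{4.5},d^2/\varepsilon^3\})$ samples, the other parameters being constant (Theorem 9).

The main tool is an inequality that bounds the nuclear norm of the smoothed per-sample gradients by the uniform deviation of the function *values* (Lemma 3).

**Related Work.** The closest result is due to Jin, Liu, Ge and Jordan [7]. They find $\varepsilon$-second-order stationary points of $\hat f$ when $\sup|\omega|\lesssim\varepsilon^{3/2}/d$, and show that this tolerance is nearly optimal for polynomially many queries. For a training loss with $e_0\asymp\sqrt{k/n}$, it requires $kd^2/\varepsilon^3$ samples, which is $d^3/\varepsilon^3$ in the usual case $k=d$. Dimension factors also appear for approximately convex functions [2, 18], for Langevin dynamics [21], and in gradient estimation from noisy values [3]. See [11] for recent bounds on admissible adversarial noise, and [20] for another analysis of $\hat f+\omega$. Uniform convergence of gradients is known for smooth losses [12] and for structured models [4]. Our losses need not have gradients.

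Perturbing the weights by stochastic gradient noise was proposed for large-batch training in [6, 10]. Our first algorithm is a recursive form of that idea. Lattimore and György [8] adapt a Gaussian to the curvature of a convex objective, whereas we adapt it to the sampling noise. We also borrow the smoothing identities of [15], the averaging step of Gilbert's minimum-norm algorithm [5], matrix multiplicative weights [1] and cubic regularization [14]. The coupling in Lemma 3 is a form of Gaussian trace duality [17], and our query lower bounds hide a direction as in [7, 18].

## 2. Problem and assumptions

We are given i.i.d. samples $\xi_1,\dots,\xi_n$ and may evaluate $f(x;\xi_j)$ at any $x\in\mathbb R^d$. Write

$$\hat f(x)=\mathbb E[f(x;\xi)],\qquad \omega(x;\xi)=f(x;\xi)-\hat f(x).$$

The training loss and the size of its rough part are

$$f(x)=\frac1n\sum_{j=1}^nf(x;\xi_j)=\hat f(x)+\omega(x),\qquad e_0=\mathbb E\Big[\sup_x|\omega(x)|\Big].$$

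All functions and suprema are assumed measurable. For example, 0-1 losses from a class of VC dimension $k$ have $e_0=\mathcal O(\sqrt{k/n})$, however many parameters describe the class. We start from a point $x_0$ with $\hat f(x_0)-\hat f_{\inf}\le F$, where $\hat f_{\inf}=\inf\hat f$.

**Assumption 1** *For all $x$ and $\xi$, $|\omega(x;\xi)|\le\sigma$.*

**Assumption 2** *The gradient of $\hat f$ is $L$-Lipschitz.*

These two assumptions hold throughout. The next two are used only where stated.

**Assumption 3** *For all $x$, $\frac12\|\nabla\hat f(x)\|^2\ge\mu(\hat f(x)-\hat f_{\inf})$. We set $\kappa=L/\mu\ge1$.*

**Assumption 4** *The Hessian of $\hat f$ is $\rho$-Lipschitz in operator norm.*

The algorithms know these constants and $F$. The letters $c,C$ denote positive absolute constants, and $\tilde{\mathcal O}$ hides logarithms of all parameters. A method is *efficient* if its numbers of evaluations and arithmetic operations are polynomial in $n$, $d$, $1/\varepsilon$, $\log(1/\delta)$, the problem constants and their reciprocals. Here $\delta$ is the failure probability. We treat eigendecompositions and the cubic subproblem of [14] as solved exactly.

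## 3. General theory for smoothing

For a covariance $\Sigma\succ0$ and $u\sim\mathcal N(0,\mathbf I)$, let $f_\Sigma(x;\xi)=\mathbb E_u[f(x+\Sigma^{1/2}u;\xi)]$. Define $\hat f_\Sigma$ and $\omega_\Sigma$ likewise. Differentiating the Gaussian density gives

$$\begin{aligned}\Sigma^{1/2}\nabla f_\Sigma(x;\xi)&=\mathbb E_u\big[f(x+\Sigma^{1/2}u;\xi)\,u\big],\\ \Sigma^{1/2}\nabla^2f_\Sigma(x;\xi)\Sigma^{1/2}&=\mathbb E_u\big[f(x+\Sigma^{1/2}u;\xi)(uu^\top-\mathbf I)\big].\end{aligned}\tag{1}$$

The same identities hold for $\omega_\Sigma(x;\xi)$, so its derivatives have mean zero over $\xi$.

**Lemma 1** *For all $x$, $\xi$ and $\Sigma$,*

$$\|\Sigma^{1/2}\nabla\omega_\Sigma(x;\xi)\|\le\sigma,\qquad\|\Sigma^{1/2}\nabla^2\omega_\Sigma(x;\xi)\Sigma^{1/2}\|_F\le\sqrt2\,\sigma.\tag{2}$$

*Moreover, $\|\nabla\hat f_\Sigma-\nabla\hat f\|\le L\sqrt{\operatorname{tr}\Sigma}$. Under Assumption 4, also $\|\nabla\hat f_\Sigma-\nabla\hat f\|\le\frac\rho2\operatorname{tr}\Sigma$ and $\|\nabla^2\hat f_\Sigma-\nabla^2\hat f\|\le\rho\sqrt{\operatorname{tr}\Sigma}$.*

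**Proof** For a unit vector $a$ and a symmetric $\mathbf M$ with $\|\mathbf M\|_F=1$, we have $\mathbb E\langle a,u\rangle^2=1$ and $\mathbb E\langle\mathbf M,uu^\top-\mathbf I\rangle^2=2$. Thus (2) follows from (1) by Cauchy–Schwarz. The other bounds follow from Taylor's theorem, because $\Sigma^{1/2}u$ has mean zero and second moment $\operatorname{tr}\Sigma$. ■

The bias bounds depend only on $\operatorname{tr}\Sigma$. Isotropic noise divides this budget equally among the $d$ directions, and we are free to divide it differently.

**Remark 2** *Our algorithms compute the expectations in (1) to accuracy $\sigma/n$ in Euclidean or Frobenius norm, using fresh Gaussian draws. After $f(x;\xi)$ is subtracted from the loss, the integrands have variance polynomial in $d,\sigma,L,\operatorname{tr}\Sigma$ and $\|\nabla\hat f(x)\|$. These quantities are polynomially bounded wherever our proofs need accuracy. A coordinatewise median of means therefore has polynomial cost, logarithmic in the inverse failure probability. In a call with confidence parameter $\ell$, we make the total failure probability of these computations at most $e^{-\ell}$.*

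Inequality (2) uses only that each loss is bounded. The next lemma uses that their average is uniformly small.

**Lemma 3** *Let $\Gamma=C\sqrt{\log(2dn)}\,\big(\sqrt n\,e_0+\sigma d/\sqrt n\big)$. For every $x$, every $\Sigma\succ0$ and every function $h(\xi)\in\mathbb R^d$ with $\mathbb E[hh^\top]\preceq\Sigma$,*

$$\mathbb E\big[\langle h(\xi),\nabla\omega_\Sigma(x;\xi)\rangle\big]\le\Gamma.\tag{3}$$

**Proof** Let $w(\xi)=\Sigma^{1/2}\nabla\omega_\Sigma(x;\xi)$ and $\mathbf V=\mathbb E[ww^\top]$. The left side of (3) equals $\mathbb E\langle\Sigma^{-1/2}h,w\rangle$. By Cauchy–Schwarz in each coordinate of an eigenbasis of $\mathbf V$, it is at most $\operatorname{tr}\mathbf V^{1/2}$. We bound this trace.

Let $\mathbf W$ have columns $w(\xi_1),\dots,w(\xi_n)$. Choose a $d\times n$ matrix $\mathbf Q$ with $\|\mathbf Q\|\le1$ such that $\langle\mathbf Q,\mathbf W\rangle$ equals the nuclear norm $\|\mathbf W\|_*$. For independent standard Gaussians $z\in\mathbb R^n$ and $z'\in\mathbb R^d$, put

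$$u=\mathbf Qz+(\mathbf I-\mathbf Q\mathbf Q^\top)^{1/2}z'.$$

Given the samples, $u$ is standard Gaussian and $\mathbb E[z\mid u]=\mathbf Q^\top u$. Hence, by (1),

$$\|\mathbf W\|_*=\mathbb E_{z,z'}\sum_jz_j\,\omega(x+\Sigma^{1/2}u;\xi_j)\le\mathbb E_z\sup_y\Big|\sum_jz_j\,\omega(y;\xi_j)\Big|.$$

Write $z_j=|z_j|s_j$ with independent signs $s_j$. The contraction principle and symmetrization [9, Theorem 4.4 and Lemma 6.3] give

$$\mathbb E\|\mathbf W\|_*\le\mathbb E\max_j|z_j|\cdot\mathbb E\sup_y\Big|\sum_js_j\,\omega(y;\xi_j)\Big|\le\sqrt{2\log(2n)}\cdot2ne_0.$$

Since $\|w\|\le\sigma$, inequality (A1) in Appendix A shows that $n\mathbf V\preceq2\mathbf W\mathbf W^\top+2\sigma^2\log(2d)\mathbf I$ with probability at least $1/2$. On this event,

$$\sqrt n\operatorname{tr}\mathbf V^{1/2}\le\sqrt2\,\|\mathbf W\|_*+\sigma d\sqrt{2\log(2d)}.$$

By Markov's inequality, $\|\mathbf W\|_*\le3\,\mathbb E\|\mathbf W\|_*$ with probability at least $2/3$. The two events intersect and $\mathbf V$ is deterministic, so $\operatorname{tr}\mathbf V^{1/2}\le\Gamma$. ■

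## 4. Convergence with data-shaped noise

### 4.1. Learning the noise

Suppose that $h$ is the error of some gradient estimator. Lemma 3 says that injecting noise with the covariance of $h$ gives a second estimator whose error is nearly uncorrelated with $h$. Averaging the two nearly halves the variance. Algorithm 1 repeats this along a binary tree.

For a list $\mathcal K$ of covariances, $f_{\mathcal K}$ denotes the average of $f_\Sigma$ over $\Sigma\in\mathcal K$. It corresponds to injecting a mixture of Gaussians.

---
**Algorithm 1** Gradient estimation with data-shaped noise

**Input:** point $x$, radius $r$, integer $\ell$, a block of $m$ samples.

1. Let $J\ge0$ be the largest integer with $4J2^Jd\ell\le m$.
2. Set $\mathcal K=\mathrm{Shape}(J,\frac{r^2}d\mathbf I)$.
3. Return the mean $G$ of $\nabla f_{\mathcal K}(x;\xi)$ over the unused samples.

**Procedure** $\mathrm{Shape}(i,\Sigma)$:

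1. If $i=0$, return the one-element list $(\Sigma)$.
2. Set $\mathcal K_1=\mathrm{Shape}(i-1,\Sigma)$.
3. Take $2^id\ell$ unused pairs $(\xi,\xi')$. Let $\mathbf S$ be the mean of $yy^\top$ over them, where $y=\nabla f_{\mathcal K_1}(x;\xi)-\nabla f_{\mathcal K_1}(x;\xi')$.
4. Set $\mathcal K_2=\mathrm{Shape}(i-1,\Sigma+r^2\mathbf S/\operatorname{tr}\mathbf S)$, with $0/0=0$.
5. Return the concatenation of $\mathcal K_1$ and $\mathcal K_2$.

---

**Lemma 4** *Fix $x$, and let $1\le m\le n$ and $\ell\ge\log(3dn)$. With probability at least $1-3dme^{-\ell}$, the output of Algorithm 1 satisfies*

$$\|G-\nabla\hat f(x)\|\le C\sqrt\ell\,Lr+\frac{C\ell^{3/2}}r\Big(e_0\sqrt{\frac nm}+\frac{\sigma d}m\Big).$$

This lemma and all remaining results are proved in the appendix.

### 4.2. Convergence under the PL inequality

We can now state the main result.

**Theorem 5** *Let Assumptions 1–3 hold, let $0<\varepsilon<F$, and let $\bar e\ge e_0$ be known. Set*

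$$T=\Big\lceil\kappa\log\frac F\varepsilon\Big\rceil,\qquad m=\Big\lfloor\frac nT\Big\rfloor,\qquad\ell=\Big\lceil\log\frac{3dn}\delta\Big\rceil,\qquad r^2=\frac\ell L\Big(\bar e\sqrt{\frac nm}+\frac{\sigma d}m\Big),$$

*and assume $n\ge T$. Run $x_{k+1}=x_k-G_k/L$, where $G_k$ is the output of Algorithm 1 at $x_k$ on a new block of $m$ samples. This method is efficient, and with probability at least $1-\delta$,*

$$\hat f(x_T)-\hat f_{\inf}\le\varepsilon+C\ell^2\kappa\Big(\sqrt T\,\bar e+T\,\frac{\sigma d}n\Big)=\varepsilon+\tilde{\mathcal O}\Big(\kappa^{3/2}\bar e+\kappa^2\frac{\sigma d}n\Big).$$

Uniform convergence guarantees expected excess risk $2e_0$ for a *global* minimizer of the training loss. For constant $\kappa$ and $e_0\ge\sigma d/n$, Theorem 5 attains this guarantee up to logarithms in polynomial time. It needs no bound on the slope of $\omega$.

**Remark 6** *Knowledge of $e_0$ can be dispensed with. Run the method for $\bar e=2^{-j}\sigma$, $0\le j\le\log_2n$, and keep the output with the smallest training loss. One of these values lies in $[e_0,2\max\{e_0,\sigma/n\}]$. The bound then holds with $e_0$ in place of $\bar e$, plus a selection error $2\sup|\omega|$, whose mean is $2e_0$.*

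### 4.3. Stationary points and saddle points

Without the PL inequality, many steps may be needed, so we want to reuse the samples. To escape saddle points, we also need Hessians. Both tasks require small variance in every direction, which Algorithm 2 achieves with exponential weights. Below, $\nabla^1$ is the gradient and $\nabla^2$ is the Hessian.

---
**Algorithm 2** Derivative estimation with exponentially weighted noise

**Input:** point $x$, order $q\in\{1,2\}$, radius $r$, confidence parameter $\ell$, pairs $(\xi_t,\xi_t')_{t=1}^m$.

1. Set $b=\sigma(\sqrt d/r)^q$ and $\mathbf S_0=0$.
2. For $t=1,\dots,m$:
   - $\mathbf P_t=e^{\mathbf S_{t-1}}/\operatorname{tr}e^{\mathbf S_{t-1}}$ and $\Sigma_t=r^2(\mathbf I/d+\mathbf P_t)$;
   - $Y_t=\big(\nabla^qf_{\Sigma_t}(x;\xi_t)-\nabla^qf_{\Sigma_t}(x;\xi'_t)\big)/(4b)$;
   - $\mathbf S_t=\mathbf S_{t-1}+Y_tY_t^\top$.
3. Return $D=\frac1m\sum_t\nabla^qf_{\Sigma_t}(x;\xi_t)$.

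---

**Lemma 7** *Fix $x$, and let $\ell\ge\log(3d)$ and $d\ell\le m\le n/2$. Let $E=D-\frac1m\sum_t\nabla^q\hat f_{\Sigma_t}(x)$. With probability at least $1-8de^{-\ell}$,*

$$\|E\|\le\frac{C\sigma}{r^q}\sqrt{\frac{d\ell}m},\tag{4}$$

*and, if $q=1$ and $\ell\ge d$,*

$$\|E\|\le\frac{C\sigma}r\sqrt{\frac\ell m}.\tag{5}$$

The gain in (5) is that a failure probability exponentially small in $d$ costs no more than a constant one does in (4). We can therefore take a union bound over all possible iterates.

**Theorem 8** *Let Assumptions 1 and 2 hold, and put $\rho=\infty$ if Assumption 4 is not made. An efficient method finds a point with $\|\nabla\hat f(x)\|\le\varepsilon$, with probability at least $1-\delta$, from*

$$n=\tilde{\mathcal O}\Big(d\sigma^2\min\Big\{\frac{L^2}{\varepsilon^4},\frac\rho{\varepsilon^3}\Big\}+d^2\Big)$$

*samples.*

Under Assumption 3, this gives excess risk $\tilde{\mathcal O}(\kappa\sigma\sqrt{d/n})$ once $n$ exceeds $d^2$ by a logarithmic factor. That improves the dependence on $\kappa$ in Theorem 5 when $e_0\gtrsim\sigma\sqrt{d/n}$.

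**Theorem 9** *Let Assumptions 1, 2 and 4 hold. An efficient method finds a point with $\|\nabla\hat f(x)\|\le\varepsilon$ and $\nabla^2\hat f(x)\succeq-\sqrt{\rho\varepsilon}\,\mathbf I$, with probability at least $1-\delta$, from*

$$n=\tilde{\mathcal O}\Big(d\Big(1+\frac{\rho\sigma^2}{\varepsilon^3}\Big)\min\Big\{d,\ 1+\frac{F\sqrt\rho}{\varepsilon^{3/2}}\Big\}\Big)$$

*samples.*

Neither theorem requires $e_0$ to be small.

## 5. Lower bounds

The first result concerns the two terms of Theorem 5. Algorithms may be randomized, and $x$ denotes their output.

**Theorem 10**

*(a) Let $1\le k\le\min\{d,n\}$ be an integer, $\Delta=\sigma\sqrt{k/n}$ and $L>0$. For every algorithm, there is a problem satisfying Assumptions 1–4 with $\kappa\le3$, $\rho=C\sqrt{L^3/\Delta}$ and $e_0\le3\Delta$ on which, with probability at least $1/10$,*

$$\hat f(x)-\hat f_{\inf}\ge c\Delta\qquad\text{and}\qquad\|\nabla\hat f(x)\|^2\ge cL\Delta.$$

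*(b) Let $N\ge3$ and $\log N\le k\le\min\{cd,n\}$. For every algorithm that makes at most $N$ evaluations, there is a problem satisfying Assumptions 1–3 with $\kappa\le3$ and $e_0\le\sigma k/n$ on which, with probability at least $1/2$,*

$$\hat f(x)-\hat f_{\inf}\ge c\Big(\frac dk\Big)^{1/6}\frac{\sigma k}n.$$

Part (a) shows that the term $e_0$ is needed. With $k=d$, it also shows that $cd\sigma^2\min\{L^2/\varepsilon^4,\rho/\varepsilon^3\}$ samples are needed for an $\varepsilon$-stationary point, whenever this number is at least $d$. This matches the first term of Theorem 8, and the dependence on $d$ in Theorem 9 at fixed accuracy.

In part (b), take $k=d^{1-\beta}$ for a fixed $\beta\in(0,1)$, and $n,N$ polynomial in $d$. It follows that no efficient method has error $\tilde{\mathcal O}(e_0+\sigma d^{1-\beta}/n)$.

The next result shows what is lost without the sampling structure, or without shaping the noise. Its first part adapts the argument of [7, 18].

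**Proposition 11**

*(a) Let $N\ge3$, $\log N\le cd$ and $e_0>0$. For every algorithm that makes at most $N$ value or gradient queries to $f$, there is $f=\hat f+\omega$ as follows. The function $\hat f$ satisfies Assumptions 2 and 3 with $\kappa\le3$, the function $\omega$ is Lipschitz with $|\omega|\le e_0$, and $\hat f(x)-\hat f_{\inf}\ge ce_0\sqrt{d/\log N}$ with probability at least $1/2$.*

*(b) For $d\ge C$ and every $n$, there is a problem satisfying Assumptions 1–3 with $\kappa\le3$ and $e_0\asymp\sigma/\sqrt n$ as follows. With probability at least $1/8$, for every $\zeta>0$ the isotropically smoothed training loss $f_{\zeta^2\mathbf I}$ has a local minimizer with $\hat f(x)-\hat f_{\inf}\ge c\sqrt d\,e_0$.*

## 6. Discussion and Conclusion

For smooth PL risks, sampling error is easier to smooth away than an arbitrary perturbation of the same size. The training data indicate where the noise should go, and with that choice the dimension enters only a term of order $1/n$. This gives one rigorous reason to shape weight noise like gradient noise.

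Several questions remain. We do not know the best powers of $\kappa$ in Theorem 5, or whether the term $d^2$ in Theorem 8 is necessary. The dependence on $\varepsilon$ in the linear-in-$d$ bound of Theorem 9 does not match the lower bound, and we have no version of that theorem in terms of $e_0$. Finally, our methods evaluate each loss many times. We have not optimized this cost or tested them numerically.

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

[2] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In *COLT*, 2015.

[3] A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics*, 22(2):507–560, 2022.

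[4] D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. In *NeurIPS*, 2018.

[5] E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, 4(1):61–80, 1966.

[6] K. Haruki, T. Suzuki, Y. Hamakawa, T. Toda, R. Sakai, M. Ozawa, and M. Kimura. Gradient noise convolution (GNC): Smoothing loss function for distributed large-batch SGD. *arXiv:1906.10822*, 2019.

[7] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. In *NeurIPS*, 2018.

[8] T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. In *COLT*, 2023.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] T. Lin, L. Kong, S. Stich, and M. Jaggi. Extrapolation for large-batch training in deep learning. In *ICML*, 2020.

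[11] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. *arXiv:2610.05517*, 2026.

[12] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A):2747–2774, 2018.

[13] K. Mishchenko and S. U. Stich. Noise injection irons out local minima and saddle points. In *OPT2023: 15th Annual Workshop on Optimization for Machine Learning*, 2023.

[14] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108(1):177–205, 2006.

[15] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

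[17] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[18] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *NeurIPS*, 2016.

[19] J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270, 2011.

[20] H. Vardhan and S. U. Stich. Tackling benign nonconvexity with smoothing and stochastic gradients. *arXiv:2202.09052*, 2022.

[21] Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In *COLT*, 2017.

## Appendix A. Concentration inequalities

All sequences below are finite and adapted, and $\mathbb E_{t-1}$ is expectation given the past.

**(A1)** If $0\preceq X_t\preceq\mathbf I$ are $p\times p$ matrices, then each of the inequalities

$$\sum_t\mathbb E_{t-1}X_t\preceq2\sum_tX_t+2\ell\,\mathbf I,\qquad\sum_tX_t\preceq2\sum_t\mathbb E_{t-1}X_t+\ell\,\mathbf I$$

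fails with probability at most $pe^{-\ell}$. Indeed, $\log\mathbb E_{t-1}e^{\theta X_t}\preceq(e^\theta-1)\mathbb E_{t-1}X_t$, so $\operatorname{tr}\exp\sum_t\big(\theta X_t-(e^\theta-1)\mathbb E_{t-1}X_t\big)$ is a supermartingale [19]. Apply Markov's inequality with $\theta=\mp1$.

**(A2)** (Freedman's inequality [19].) Let $Z_t$ be symmetric $p\times p$ martingale differences with $\|Z_t\|\le1$. The probability that $\|\sum_t\mathbb E_{t-1}Z_t^2\|\le v$ and $\|\sum_tZ_t\|>C(\sqrt{v\ell}+\ell)$ is at most $2pe^{-\ell}$.

**(A3)** (Bernstein's inequality for vectors [16].) Let $Z_t\in\mathbb R^d$ be martingale differences with $\|Z_t\|\le b$ and $\sum_t\mathbb E_{t-1}\|Z_t\|^2\le v$. Then $\|\sum_tZ_t\|\le C(\sqrt{v\ell}+b\ell)$ with probability at least $1-2e^{-\ell}$.

## Appendix B. Proof of Lemma 4

**Proof** By induction, $\mathrm{Shape}(i,\Sigma)$ returns $2^i$ covariances. Each dominates $\Sigma$ and has trace at most $\operatorname{tr}\Sigma+ir^2$. The whole tree uses $\sum_{i=1}^J2^{J-i}\cdot2\cdot2^id\ell\le m/2$ samples.

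Write $g_{\mathcal K}(\xi)=\nabla\omega_{\mathcal K}(x;\xi)$. Every covariance dominates $r^2\mathbf I/d$, so (2) gives $\|g_{\mathcal K}\|\le b$, where $b=\sigma\sqrt d/r$. Expectations of $g_{\mathcal K}$ below are over an independent $\xi$, with $\mathcal K$ fixed.

*One node.* Consider a node of height $i\ge1$, and let $\mathbf V_1=\mathbb E[g_{\mathcal K_1}g_{\mathcal K_1}^\top]$. The contribution of $\hat f$ cancels in $y$. Given $\mathcal K_1$, the exact vectors $y$ are therefore i.i.d., with $\|y\|\le2b$ and $\mathbb E[yy^\top]=2\mathbf V_1$. Let $\mathbf S^\circ$ be the exact value of $\mathbf S$. Apply (A1) to $yy^\top/(4b^2)$ and to its trace. Except with probability $(d+1)e^{-\ell}$,

$$\mathbf V_1\preceq\mathbf S^\circ+\frac{4b^2}{2^id}\mathbf I,\qquad\operatorname{tr}\mathbf S^\circ\le4\operatorname{tr}\mathbf V_1+\frac{4b^2}{2^id}.$$

By Remark 2, each computed $y$ has squared error at most $(2b/n)^2\le b^2/(2^id)$. Since $(a+a')(a+a')^\top\preceq2aa^\top+2a'a'^\top$, the computed matrix satisfies

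$$\mathbf V_1\preceq2\mathbf S+\frac{6b^2}{2^id}\mathbf I,\qquad\operatorname{tr}\mathbf S\le8\operatorname{tr}\mathbf V_1+\frac{10b^2}{2^i}.\tag{6}$$

*Induction.* Suppose that (6) holds at every node. We claim that each list $\mathcal K$ returned at height $i$ satisfies

$$\mathbb E\|g_{\mathcal K}\|^2\le v_i^2,\qquad v_i=2^{-i/2}b+\frac{8\Gamma}r.$$

This is clear for $i=0$. For $i\ge1$, put $v=v_{i-1}$. Then $\operatorname{tr}\mathbf V_1\le v^2$ and $b^2/2^i\le v^2/2$, so (6) gives $\operatorname{tr}\mathbf S\le13v^2$. Every $\Sigma'\in\mathcal K_2$ dominates $r^2(\mathbf I/d+\mathbf S/\operatorname{tr}\mathbf S)$. Hence

$$\mathbf V_1\preceq26v^2\frac{\mathbf S}{\operatorname{tr}\mathbf S}+3v^2\frac{\mathbf I}d\preceq\frac{36v^2}{r^2}\Sigma'.$$

Lemma 3 holds for all $\Sigma'$ and $h$, so it applies to these data-dependent choices. Take $h=rg_{\mathcal K_1}/(6v)$ and average over $\Sigma'\in\mathcal K_2$. This gives $\mathbb E\langle g_{\mathcal K_1},g_{\mathcal K_2}\rangle\le6v\Gamma/r$. As $g_{\mathcal K}=(g_{\mathcal K_1}+g_{\mathcal K_2})/2$,

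$$\mathbb E\|g_{\mathcal K}\|^2\le\frac{v^2}2+\frac{3v\Gamma}r\le\frac12\Big(v+\frac{3\Gamma}r\Big)^2\le v_i^2,$$

where the last step uses $11/\sqrt2\le8$.

*The final average.* Maximality of $J$ gives $2^{-J}<8(J+1)d\ell/m$, and $J+1\le C\ell$. Thus $v_J\le C\ell(\sqrt n\,e_0+\sigma d/\sqrt m)/r$. At least $m/2$ samples remain, and they are independent of $\mathcal K$. Lemma 1, (A3) and Remark 2 yield

$$\|G-\nabla\hat f(x)\|\le Lr\sqrt{J+1}+C\Big(v_J\sqrt{\frac\ell m}+\frac{b\ell}m\Big)+\frac bn,$$

which implies the stated bound. There are fewer than $m$ internal nodes, so the total failure probability is at most $2dme^{-\ell}+e^{-\ell}$. ■

## Appendix C. Proof of Theorem 5

**Proof** Let $\Delta=\bar e\sqrt{n/m}+\sigma d/m$. Each block is independent of the point at which it is used. By Lemma 4 and the choice of $r$, we have $\|G_k-\nabla\hat f(x_k)\|^2\le C\ell^2L\Delta$ for all $k<T$, except with probability $3dne^{-\ell}\le\delta$. By smoothness,

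$$\hat f(x_{k+1})\le\hat f(x_k)-\frac1{2L}\|\nabla\hat f(x_k)\|^2+\frac1{2L}\|G_k-\nabla\hat f(x_k)\|^2.$$

With Assumption 3, the gaps $a_k=\hat f(x_k)-\hat f_{\inf}$ satisfy $a_{k+1}\le(1-1/\kappa)a_k+C\ell^2\Delta$. Therefore $a_k\le e^{-k/\kappa}F+C\ell^2\kappa\Delta$. The bound follows because $m\ge n/(2T)$.

Each sample enters at most $2^J\le n$ smoothed gradients, and $\|\nabla\hat f(x_k)\|^2\le2La_k$ stays polynomially bounded. By Remark 2, the method is efficient. ■

## Appendix D. Proof of Lemma 7

**Proof** By (2) and Remark 2, the computed $Y_t$ satisfies

$$\|\Sigma_t^{1/2}Y_t\|\le\sigma/b\quad(q=1),\qquad\|\Sigma_t^{1/2}Y_t\Sigma_t^{1/2}\|_F\le\sigma/b\quad(q=2),$$

because $2\sqrt2+2/n\le4$. Bounding each $\Sigma_t$ below by $r^2\mathbf I/d$ gives $\|Y_t\|\le1$. Bounding one of them below by $r^2\mathbf P_t$ instead gives, in both cases,

$$\operatorname{tr}(\mathbf P_tY_tY_t^\top)\le1/d.$$

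For $0\preceq X\preceq\mathbf I$ we have $e^X\preceq\mathbf I+2X$. The Golden–Thompson inequality then gives $\operatorname{tr}e^{\mathbf S_t}\le(1+2/d)\operatorname{tr}e^{\mathbf S_{t-1}}$, and so

$$\|\mathbf S_m\|\le\log d+2m/d.$$

Let $Y_t^\circ$ be the exact value of $Y_t$. Then $\|Y_t^\circ\|\le1$ and $\|Y_t^\circ-Y_t\|\le1/(2n)$, whence $\sum_tY_t^\circ Y_t^{\circ\top}\preceq2\mathbf S_m+\mathbf I$.

Put $Z_t=\nabla^q\omega_{\Sigma_t}(x;\xi_t)/(4b)$. Since $\Sigma_t$ depends only on the past, the $Z_t$ are martingale differences. They satisfy $\|Z_t\|\le1$ and $\mathbb E_{t-1}[Y_t^\circ Y_t^{\circ\top}]=2\,\mathbb E_{t-1}[Z_tZ_t^\top]$. By (A1), except with probability $de^{-\ell}$,

$$\Big\|\sum_t\mathbb E_{t-1}[Z_tZ_t^\top]\Big\|\le2\log d+\frac{4m}d+1+\ell\le\frac{8m}d.\tag{7}$$

We have $\|E\|\le\frac{4b}m\|\sum_tZ_t\|+\frac bn$, and it remains to bound the sum. Recall that $m\ge d\ell$.

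- If $q=2$, then (A2) and (7) give $\|\sum_tZ_t\|\le C\sqrt{m\ell/d}$. This proves (4).
- If $q=1$, then (A3) gives $\|\sum_tZ_t\|\le C\sqrt{m\ell}$. This also proves (4).
- If $q=1$ and $\ell\ge d$, take a $1/2$-net of the unit sphere with at most $5^d$ points. For each point $a$, apply the scalar case of (A2) to $\langle a,Z_t\rangle$, with variance bound (7) and $3\ell$ in place of $\ell$. Except with probability $2\cdot5^de^{-3\ell}\le2e^{-\ell}$, this gives $\|\sum_tZ_t\|\le C\sqrt{m\ell/d}$, which proves (5).

The failure probabilities, including that of Remark 2, sum to at most $8de^{-\ell}$. ■

## Appendix E. Proofs of Theorems 8 and 9

**Proof** [Proof of Theorem 8] Let $T=\lfloor8LF/\varepsilon^2\rfloor+1$. At step $k<T$, round $x_k$ to the cubic grid of mesh $\varepsilon/(4L\sqrt d)$. This changes $\nabla\hat f$ by at most $\varepsilon/8$. Run Algorithm 2 at the rounded point with $q=1$ and all $m=\lfloor n/2\rfloor$ pairs, and call the output $G_k$. If $\|G_k\|\le3\varepsilon/4$, return $x_k$. Otherwise set

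$$x_{k+1}=x_k-\frac\varepsilon{2L}\frac{G_k}{\|G_k\|}.$$

The rounded points lie in a fixed set of at most $M=(7T\sqrt d)^d$ grid points. Take $\ell=\lceil\log(8dTM/\delta)\rceil$, so that $d\le\ell=\tilde{\mathcal O}(d)$. Draw the Monte Carlo randomness of each step in advance. By a union bound, (5) holds for all steps and all these grid points with probability at least $1-\delta$. In particular, it holds at the points actually visited.

Choose $r=\max\{\varepsilon/(24L),\sqrt{\varepsilon/(16\rho)}\}$. Since $\operatorname{tr}\Sigma_t=2r^2$, Lemma 1 bounds the bias by $\varepsilon/16$. By (5), the remaining error is at most $\varepsilon/16$ when

$$m\ge d\ell+\frac{C\ell\sigma^2}{r^2\varepsilon^2},$$

which is the stated sample size. Thus $\|G_k-\nabla\hat f(x_k)\|\le\varepsilon/4$ at every step, and a returned point has gradient norm at most $\varepsilon$.

At any other step, $\langle\nabla\hat f(x_k),G_k/\|G_k\|\rangle\ge\varepsilon/2$, so $\hat f$ decreases by at least $\varepsilon^2/(8L)$. This cannot happen $T$ times. ■

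**Proof** [Proof of Theorem 9] Let $R=\frac12\sqrt{\varepsilon/\rho}$ and $T=\lfloor24F/(\rho R^3)\rfloor+1$. Suppose first that at each iterate $x$ we have estimates with

$$\|G-\nabla\hat f(x)\|\le\frac{\rho R^2}{48},\qquad\|H-\nabla^2\hat f(x)\|\le\frac{\rho R}{24}.\tag{8}$$

Let $p$ minimize $\langle G,p\rangle+\frac12p^\top Hp+\frac\rho6\|p\|^3$. By [14],

$$G+Hp+\frac\rho2\|p\|p=0,\qquad H\succeq-\frac\rho2\|p\|\,\mathbf I,$$

and the minimum is at most $-\rho\|p\|^3/12$. Move to $x+p$, and stop if $\|p\|<R$.

If $\|p\|\ge R$, then Assumption 4 and (8) give

$$\hat f(x+p)\le\hat f(x)-\Big(\frac1{12}-\frac1{48}-\frac1{48}\Big)\rho\|p\|^3=\hat f(x)-\frac\rho{24}\|p\|^3.$$

So the method stops within $T$ steps, and the earlier steps have total length at most $24F/(\rho R^2)\le TR$. At the last step,

$$\|\nabla\hat f(x+p)\|\le\Big(\frac12+\frac12+\frac1{48}+\frac1{24}\Big)\rho R^2\le\varepsilon,\qquad\nabla^2\hat f(x+p)\succeq-2\rho R\,\mathbf I=-\sqrt{\rho\varepsilon}\,\mathbf I.$$

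To obtain (8), run Algorithm 2 for $q=1,2$ with $r=cR$. By Lemma 1 and (4), both errors at a fixed point are at most half of those in (8), except with probability $16de^{-\ell}$, provided that

$$m\ge Cd\ell\Big(1+\frac{\rho\sigma^2}{\varepsilon^3}\Big).$$

There are two ways to use this. We may take a new block at each step, with $\ell=\lceil\log(16dT/\delta)\rceil$ and $n=2mT$. Or we may reuse one block, rounding each iterate to a grid so fine that the derivatives change by at most the other half of (8). The ball of radius $TR$ around $x_0$ gives $e^{\tilde{\mathcal O}(d)}$ rounded points. The union bound of the previous proof then applies with $\ell=\tilde{\mathcal O}(d)$ and $n=2m$. The better of the two choices gives the theorem. ■

## Appendix F. Proof of Theorem 10

Fix a smooth function $\chi(x)=\chi_0(\|x\|^2)$ with values in $[0,1]$, support in the open unit ball, and $\chi(0)=1$. Its first three derivatives are bounded in operator norm by an absolute constant.

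**Proof of (a).** Let $\tau=\sqrt{k/n}$, and draw $\theta$ uniformly from $\{\pm n^{-1/2}\}^k\times\{0\}^{d-k}$, so that $\|\theta\|=\tau\le1$. Let $\Pi$ project onto the first $k$ coordinates, and let $\xi\sim\mathcal N(\theta,\Pi)$. With $\lambda=L/2$, define

$$f(x;\xi)=\frac\lambda2\|x\|^2-\frac\sigma2\chi(x/r)\sin\langle\xi,x/r\rangle.$$

Assumption 1 holds. Symmetrization and contraction [9, Lemma 6.3 and Theorem 4.12] give $e_0\le2\sigma\sqrt{\mathbb E\|\xi\|^2/n}\le3\Delta$. The mean is

$$\hat f(x)=\frac\lambda2\|x\|^2-\frac\sigma2\psi(x/r),\qquad\psi(y)=\chi(y)e^{-\|\Pi y\|^2/2}\sin\langle\theta,y\rangle.$$

The first three derivatives of $\psi$ are bounded by $C_0\tau$ for an absolute constant $C_0$, and $\nabla\psi(0)=\theta$. Choose $r^2=10C_0\Delta/\lambda$. Then $\|\nabla^2\hat f-\lambda\mathbf I\|\le\lambda/20$, and Assumptions 2–4 hold with the stated constants.

For the output $x$, let $\hat\theta=2r\lambda x/\sigma$. The Hessian bound gives

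$$\frac{2r}\sigma\|\nabla\hat f(x)\|\ge\|\hat\theta-\theta\|-\frac{\|\hat\theta\|}{20}\ge\frac{19}{20}\|\hat\theta-\theta\|-\frac\tau{20}.$$

The $k$ signs of $\theta$ are independent, and each coordinate is observed with total signal-to-noise ratio one. Any estimator therefore has $\hat\theta_i\theta_i\le0$ with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$, for each $i\le k$. With probability at least $0.1$, this happens for at least $0.05k$ of these coordinates.

In that case $\|\hat\theta-\theta\|\ge0.22\tau$, so $\|\nabla\hat f(x)\|^2\ge c\Delta^2/r^2\ge cL\Delta$. Smoothness gives $\hat f(x)-\hat f_{\inf}\ge\|\nabla\hat f(x)\|^2/(2L)\ge c\Delta$. By averaging, the probability is at least $0.1$ for some fixed $\theta$. ■

**Proof of (b).** Let $p=k/n$ and $\gamma=c_0(d/k)^{1/6}$, with a small constant $c_0$ chosen below. By taking the constant in $k\le cd$ small afterwards, we can make $\gamma$ and $d$ exceed any absolute constant.

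Draw $v\sim\mathcal N(0,\mathbf I/d)$. A sample $\xi$ equals $0$ with probability $1-p$, and otherwise has law $\mathcal N(\gamma v,\mathbf I)$. Let $\phi$ be the continuously differentiable function that equals $\sin(\gamma t)$ for $|t|\le\gamma^{-2}$ and is affine on the two remaining half-lines. Both $\phi$ and $\phi'$ are $\gamma$-Lipschitz. With $\chi_1(x)=\chi(x)e^{-\|x\|^2/2}$, define

$$f(x;\xi)=\frac\lambda2\|x\|^2-\frac\sigma2\chi(x)\sin\langle\xi,x\rangle-\frac{\sigma p}2\chi_1(x)\big[\phi(\langle v,x\rangle)-\sin(\gamma\langle v,x\rangle)\big].\tag{9}$$

Only the middle term depends on $\xi$, and it vanishes at $\xi=0$. Hence Assumption 1 holds and $e_0\le\sigma p$. The mean is

$$\hat f(x)=\frac\lambda2\|x\|^2-\frac{\sigma p}2\chi_1(x)\phi(\langle v,x\rangle).$$

With probability at least $0.99$, we have $1/2\le\|v\|\le2$. For such $v$, the second term of $\hat f$ has a $C\sigma p\gamma$-Lipschitz gradient. Taking $\lambda$ to be a large constant times $\sigma p\gamma$ makes $\hat f$ strongly convex with $\kappa\le3$. Since $\hat f(0)=0$ and $\|\nabla\hat f(0)\|\ge\sigma p\gamma/4$, smoothness gives $\hat f_{\inf}\le-c_1\sigma p\gamma$.

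Call $x$ *blind* if $\|x\|\ge1$ or $|\langle v,x\rangle|\le\gamma^{-2}$. At a blind point, the last term of (9) vanishes and $\hat f(x)\ge-\sigma p/2$. For $\gamma\ge1/c_1$, the excess risk there is at least $c_1\sigma p\gamma/2$.

Now give the algorithm the samples, and run it with the last term of (9) deleted. Its queries and output then depend only on the samples and its own randomness. If $K$ samples are nonzero, the posterior of $v$ is $\mathcal N(\bar v,(d+K\gamma^2)^{-1}\mathbf I)$, where

$$\mathbb E\|\bar v\|^2=\mathbb E\frac{K\gamma^2}{d+K\gamma^2}\le\frac{k\gamma^2}d.$$

Apply Markov's inequality to $\|\bar v\|^2$ and a Gaussian tail bound to $v-\bar v$. With probability at least $0.9$, each of the at most $N+1$ query and output points that lies in the unit ball satisfies

$$|\langle v,x\rangle|\le C\gamma\sqrt{\frac kd}+C\sqrt{\frac{\log N}d}\le2Cc_0^3\gamma^{-2}\le\gamma^{-2}$$

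for small $c_0$. On this event all points are blind, so the run coincides with the run on (9). By averaging, some fixed $v$ with $1/2\le\|v\|\le2$ makes the output blind with probability at least $1/2$. ■

## Appendix G. Proof of Proposition 11

**Proof of (a).** Let $v$ be uniform on the unit sphere, $t=C\sqrt{\log N/d}$ and $a=e_0/t$. With $\chi$ as in Appendix F, set

$$\hat f(x)=\frac\lambda2\|x\|^2-a\chi(x)\langle v,x\rangle,\qquad\omega(x)=a\chi(x)\max\{-t,\min\{t,\langle v,x\rangle\}\}.$$

If $\lambda$ is a large constant times $a$, then $\kappa\le3$ and $\hat f_{\inf}\le-c_1a$. Wherever $\|x\|\ge1$ or $|\langle v,x\rangle|<t$, the value and gradient of $f$ are those of $\frac\lambda2\|x\|^2$, and $\hat f(x)\ge-e_0$.

Run the algorithm on this quadratic. Except with probability $2(N+1)e^{-dt^2/2}\le1/2$, all its queries and its output lie in that region, and the run on $f$ is identical. The excess risk is then at least $c_1e_0/t-e_0$. This is at least $c_1e_0/(2t)$ because $\log N\le cd$. Averaging gives a fixed $v$. ■

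**Proof of (b).** Let $\xi$ be a uniform sign, $\bar\xi$ the sample mean, $e_0=\sigma\mathbb E|\bar\xi|$ and $\zeta_0^2=e_0/\sqrt d$. With $\varphi(t)=t^2+t|t|/2$, define

$$f(x;\xi)=x_1^2+\sum_{i\ge2}\varphi(x_i)+\sigma\xi\cos(x_1/\zeta_0).$$

Then $\kappa\le3$, $\hat f_{\inf}=0$, and the expected uniform deviation is $e_0$. Khintchine's inequality gives $\sigma/\sqrt{2n}\le e_0\le\sigma/\sqrt n$. By the Paley–Zygmund inequality, $\sigma|\bar\xi|\ge e_0/2$ with probability at least $1/8$. Assume this event.

The smoothed training loss is separable and coercive. The smoothing of $\varphi$ is strongly convex and has derivative $\zeta\sqrt{2/\pi}$ at zero. By homogeneity, its minimizer is $-c_2\zeta$ for an absolute constant $c_2>0$. If $\zeta\ge\zeta_0$, every local minimizer therefore has $\hat f\ge(d-1)c_2^2\zeta_0^2/2\ge c\sqrt d\,e_0$.

If $\zeta<\zeta_0$, the derivative in the first coordinate is $2x_1-a\sin(x_1/\zeta_0)$, where

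$$|a|=\frac{\sigma|\bar\xi|}{\zeta_0}e^{-\zeta^2/(2\zeta_0^2)}\ge0.3\sqrt d\,\zeta_0.$$

On the interval $[0.05\sqrt d\,\zeta_0,\ 0.1\sqrt d\,\zeta_0]$ we have $2x_1<|a|$, and for $d\ge C$ this interval contains two full periods. So the derivative passes from negative to positive values there. This gives a local minimizer with $\hat f\ge x_1^2\ge c\sqrt d\,e_0$. ■
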